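\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\bf Orthogonal Group Synchronization with Few Extra Columns:\\ A Landscape Transition at Condition Number Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal group synchronization asks for $n$ orthogonal $d\times d$ matrices, given noisy versions of their pairwise products. Its semidefinite relaxation is usually solved through a Burer--Monteiro factorization with $p>d$ columns. We study how many extra columns $p-d$ make this factorization free of spurious second-order critical points. Let $\kappa$ be the condition number of the dual certificate. For every fixed $\kappa>1$, existing guarantees need $p-d$ to grow linearly in $d$. We prove that a sharp transition occurs at $\kappa=2$. Below it, $40+14/\sqrt{2-\kappa}$ extra columns suffice for all $d$ and $n$. For $2\le\kappa\le3$, the number needed is of order $(\kappa-2)d$, up to an additive $O(d^{1/3})$. In particular, the threshold $2p/(d+1)$ conjectured by Ling is asymptotically correct when $1\ll p-d\ll d$. We also show that the conjecture in its exact form is false whenever $1\le p-d\le cd$. Finally, Ling's deterministic noise condition for tightness implies, on its own, a benign landscape for every $p\ge d+1$.
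\end{abstract}

\section{Introduction}

In group synchronization, one observes noisy ratios of unknown group elements and tries to infer the elements. For the orthogonal group $O(d)$ the observations are
\[
A_{ij}=G_iG_j\T+\text{noise},\qquad G_1,\dots,G_n\in O(d).
\]
This model appears in cryo-EM, computer vision and robotics. Least squares estimation is NP-hard in general, but its semidefinite programming (SDP) relaxation is often exact. The Burer--Monteiro approach~\cite{BM03} avoids the cost of the SDP by giving each unknown matrix a few more columns. The resulting problem is nonconvex, and its usefulness depends on having no spurious local optima. Two questions guide this paper.
\begin{itemize}
\item Suppose that the SDP is tight and its dual certificate is well conditioned.
\begin{center}\emph{When does a number of extra columns independent of $d$ suffice?}\end{center}
\item Suppose that the noise obeys the known deterministic condition for tightness.
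\begin{center}\emph{Does a benign landscape require anything more?}\end{center}
\end{itemize}

\subsection{Related works and our contribution}

Our starting point is the work of Ling~\cite{L20}, which extends the results of~\cite{BBS17,BBV16} to $O(d)$. It gives a deterministic noise condition for tightness, and a stronger condition under which the landscape is benign for $p\ge2d+1$. Tightness under Gaussian noise was later improved by a leave-one-out argument~\cite{L22}. McRae and Boumal~\cite{MB24} treated general graphs, with $p\ge d+2$ in the absence of noise and $p\ge d+3$ for small noise.

The strongest deterministic landscape results are stated in terms of the condition number $\kappa$ of the dual certificate, a viewpoint introduced in~\cite{L23}. For $d=1$, Rakoto Endor and Waldspurger~\cite{RW24} found the optimal condition $\kappa<p$; see also McRae~\cite{M25}. For $d\ge2$, the best bound we know is Ling's condition $\kappa<\alpha_G(p,d)$ in~\cite[Theorem 2.1]{L26}. Its right side is at most $1+2(p-d)/d$ when $p\ge d+2$.\footnote{In the notation of~\cite[(2.1)--(2.2)]{L26}, the choice $u=w=v=1/d$ gives $G(x,\tau)\ge d(1-\tau)^2+2(d-1)\tau^2\ge d/2$, whereas $r(\tau)=2(d-1)\tau^2+p-d$.} The same paper constructs a spurious second-order critical point with $\kappa=2p/(d+1)$~\cite[Theorem 2.9(b)]{L26}. It conjectures that the landscape is benign whenever $\kappa<2p/(d+1)$~\cite[Conjecture 2.11]{L26}.

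Thus, for $p-d\ll d$, the known sufficient condition tends to $1$ and the known obstruction tends to $2$. Our main theorem closes this gap as soon as $p-d\to\infty$, at any rate. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
\hline
Condition number & Extra columns required by~\cite{L23,L26} & Sufficient here\\
\hline
fixed $1<\kappa\le3/2$ & $\Theta(d)$ & $3$\\
fixed $3/2<\kappa<2$ & $\Theta(d)$ & $40+14/\sqrt{2-\kappa}$\\
$\kappa=2$ & $\Theta(d)$ & $O(d^{1/3})$\\
$2<\kappa\le3$ & $\Theta(d)$ & $8(\kappa-2)d+O(d^{1/3})$\\
\hline
\end{tabular}
\caption{Values of $p-d$ that ensure a benign landscape. In the last row, more than $(\kappa-2)d/2$ extra columns are necessary.}
\label{tab}
\end{table}

We prove two further results. The exact conjecture fails for $d<p\le(1+c)d$, where $c>0$ is an absolute constant. Also, the landscape theorem of~\cite{L20} holds for all $p\ge d+1$ under the weaker hypothesis of its tightness theorem.

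We borrow several ideas. Averaging the Hessian over a family of tangent directions goes back to~\cite{BBV16,MMMO17,L20}, and the directions $\Gamma-S_i\Gamma\T S_i$ are due to~\cite{MB24}. Designing a cost matrix around a prescribed critical point is the method of~\cite{WW20,RW24,L26}. The new ingredient is Proposition~\ref{prop:rot}, which uses rotations whose size depends nonlinearly on the node. We apply it separately to clusters of singular values of the average of the blocks $S_i$.

\subsection{Organization of this paper}
Section~\ref{s:prelim} sets up the optimization problems. Section~\ref{s:main} states the results, and Section~\ref{s:proof} proves them.

\subsection{Notation}
We write $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms, $\ip XY=\Tr(XY\T)$, and $|x|$ for the Euclidean norm. The $j$th smallest eigenvalue of $X$ is $\lambda_j(X)$. Standard basis vectors are denoted by $e_a$. We put $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. For numbers $x_a$ and an index set $I$, let $x_I=\sum_{a\in I}x_a$. The index $i\in[n]$ labels nodes, and $\E$ always means the average $n^{-1}\sum_{i=1}^n$. Finally, $Z\T=[I_d,\dots,I_d]\in\R^{d\times nd}$.

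\section{Preliminaries}\label{s:prelim}

\subsection{The model and its convex relaxation}
Stack the $G_i$ into $G\in\R^{nd\times d}$. The data matrix is $A=GG\T+\Delta$, where $\Delta$ is symmetric and $\Delta_{ii}=0$. The least squares estimator maximizes $\ip A{RR\T}$ over $R\in O(d)^n$. Its relaxation is
\begin{equation}\label{sdp}
\max\ \ip AX\quad\text{such that}\quad X\succeq0,\quad X_{ii}=I_d.\tag{SDP}
\end{equation}
These problems make sense for any symmetric $A$. We call $L=\widehat\Lambda-A$ a \emph{certificate} if $\widehat\Lambda$ is symmetric and block diagonal and, for some $\widehat G\in O(d)^n$,
\[
L\widehat G=0,\qquad L\succeq0,\qquad\lambda_{d+1}(L)>0.
\]
In that case $\widehat G\widehat G\T$ is the unique solution of~\eqref{sdp}; see~\cite[Proposition 5.1]{L20}. The condition number of $L$ is $\kappa(L)=\lambda_{\max}(L)/\lambda_{d+1}(L)$.

\subsection{The Burer--Monteiro factorization}
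Let $p=d+q$, where $q\ge1$ is the number of extra columns. The factorized problem is
\begin{equation}\label{bm}
\max\ f(S):=\ip A{SS\T}\quad\text{such that}\quad S_i\in\R^{d\times p},\quad S_iS_i\T=I_d.\tag{BM}
\end{equation}
A matrix $Y\in\R^{nd\times p}$ is \emph{tangent} at $S$ if every $Y_iS_i\T$ is skew-symmetric. A feasible $S$ is a \emph{second-order critical point} (SOCP) if some symmetric block-diagonal $\Lambda$ satisfies
\begin{equation}\label{socp}
AS=\Lambda S,\qquad\ip{\Lambda-A}{YY\T}\ge0\quad\text{for all tangent }Y.
\end{equation}
Every local maximizer is an SOCP, and every SOCP has $\Lambda_{ii}\succeq A_{ii}$; see~\cite[Section 5.2]{L20}. The landscape is \emph{benign} if all SOCPs are global maximizers. When a certificate exists, this means that every SOCP satisfies $SS\T=\widehat G\widehat G\T$.

\section{Main theorem}\label{s:main}

\subsection{Optimization landscape with few extra columns}

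\begin{theorem}[Deterministic condition for a benign landscape]\label{thm:main}
Let $A$ be any symmetric matrix with a certificate $L$, and let $\kappa\ge\max\{\kappa(L),3/2\}$. The landscape of~\eqref{bm} is benign if, for some integer $K\ge1$,
\begin{equation}\label{cond}
q>8\kappa+2\kappa(\kappa-1)\left[3(K+1)+2d\left(\sec^2\frac{\pi}{4K}-\frac2\kappa\right)_+\right].
\end{equation}
It is also benign if $\kappa(L)\le3/2$ and $q\ge3$.
\end{theorem}

When $\kappa<2$, a large $K$ removes $d$ from~\eqref{cond}. For example, $36$ extra columns handle $\kappa=1.7$, and $67$ handle $\kappa=1.9$, in every dimension.

Let $q_*(\kappa,d)$ be the least positive integer such that~\eqref{bm} is benign for every $q\ge q_*(\kappa,d)$, every $n$, and every $A$ that has a certificate with $\kappa(L)\le\kappa$.

\begin{corollary}[Transition at condition number two]\label{cor}
For every $d\ge1$,
\begin{align*}
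q_*(\kappa,d)&\le40+\frac{14}{\sqrt{2-\kappa}}&&\text{if }1\le\kappa<2,\\
\frac{(\kappa-2)d}{2}<q_*(\kappa,d)&\le8(\kappa-2)d+60d^{1/3}+97&&\text{if }2\le\kappa\le3.
\end{align*}
\end{corollary}

So $\sup_dq_*(\kappa,d)$ is finite for $\kappa<2$ and infinite for $\kappa>2$. Equivalently, the critical condition number for $q$ extra columns lies between $2-O(q^{-2})$ and $2+2(q-1)/(d+1)$. It tends to $2$ when $1\ll q\ll d$. The lower bound on $q_*$ comes from the example in~\cite{L26}; the upper bounds are new.

We have not optimized the constants, and~\cite{L26} can be stronger when $d$ is small or $p/d$ is large. We leave open whether $q_*(2,d)$ is bounded.

\subsection{Failure of the conjectured exact threshold}

\begin{theorem}[A spurious local maximizer]\label{thm:counter}
There is an absolute constant $c>0$ with the following property. If $1\le p-d\le cd$, then for some $n$ there is a symmetric $A$ with a certificate satisfying
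\[
\kappa(L)<\frac{2p}{d+1}
\]
for which~\eqref{bm} has a non-global local maximizer.
\end{theorem}

This disproves~\cite[Conjecture 2.11]{L26}. The examples in that paper satisfy $Z\T S=0$, and within that class $2p/(d+1)$ is the exact threshold~\cite[Theorem 2.9]{L26}. In our example $Z\T S$ has rank one.

\subsection{Optimization landscape under the tightness condition}

Let $\Delta_i\in\R^{nd\times d}$ be the $i$th block column of $\Delta$. The two deterministic theorems of~\cite{L20} assume
\begin{equation}\label{noise}
n\ge\frac{3\delta^2d\|\Delta\|^2}{2n}+\delta\sqrt{\frac dn}\,\|\Delta\|\max_i\|\Delta_i\|+\max_i\|\Delta_i\T G\|+\|\Delta\|.
\end{equation}
Theorem 3.1 there proves tightness with $\delta=4$. Theorem 3.3 there proves a benign landscape for $p\ge2d+1$ with $\delta=(2+\sqrt5)(p+d)\gamma/(p-2d)$, where $\gamma\ge1$ depends on the partial trace of $\Delta$. This second value always exceeds $4$, and it is at least of order $d$ when $p=2d+1$.

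\begin{theorem}[One condition for tightness and landscape]\label{thm:noise}
If~\eqref{noise} holds with $\delta=4$, then $A=GG\T+\Delta$ has a certificate, and the landscape of~\eqref{bm} is benign for every $p\ge d+1$.
\end{theorem}

The range of $p$ cannot be enlarged. If $p=d$ and $n\ge2$, the feasible set has $2^n$ components. Each contains a local maximizer, but only two contain global ones.

\section{Proofs}\label{s:proof}

\subsection{The roadmap of the proof}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item[(a)] The spectrum of $L$ bounds the Lagrange multipliers of an SOCP from above. The bound improves when $S$ puts mass in its extra columns (Proposition~\ref{prop:upper}).
\item[(b)] The Hessian bounds the multipliers from below. Directions pointing into the extra columns work well when that mass is small (Proposition~\ref{prop:col}). Rotations within a cluster of singular values work for any mass (Proposition~\ref{prop:rot}).
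\item[(c)] We divide the singular values between these two estimates. The gain in (a) then exceeds the total error in (b).
\end{enumerate}

We first normalize. Replacing $S_i$ by $\widehat G_i\T S_i$ lets us assume $\widehat G=Z$. Scaling $A$ or changing its diagonal blocks does not affect the SOCPs. Hence we may assume $\lambda_{\max}(L)=1$ and $A=I-L$. With $\lambda=1/\kappa$ and $\theta=1-\lambda$, this gives
\begin{equation}\label{normal}
A=n^{-1}ZZ\T+N,\qquad0\preceq N\preceq\theta(I-n^{-1}ZZ\T).
\end{equation}
In particular $NZ=0$. Fix an SOCP $S$, and put
\[
D_i=\Lambda_{ii},\qquad\widetilde D_i=S_i\T D_iS_i,\qquad M=\E S_i.
\]
From~\eqref{socp} and~\eqref{normal} we obtain $\E D_iS_i=M$ and
\begin{equation}\label{stable}
D_i\succeq0,\qquad\E\ip{D_i}{Y_iY_i\T}\ge\|\E Y_i\|_F^2\quad\text{for all tangent }Y.
\end{equation}
We may multiply all $S_i$ by common orthogonal matrices on both sides, conjugating $A$ accordingly. So we assume
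\begin{equation}\label{mean}
M=[\,\mathrm{diag}(m_1,\dots,m_d),\ 0\,],\qquad0\le m_a\le1.
\end{equation}
Let $V=\{d+1,\dots,p\}$ index the extra columns. For $a\in[d]$ and $b\in[p]$, define
\begin{gather*}
\alpha_a=\E(D_i)_{aa},\qquad\beta_b=\E(\widetilde D_i)_{bb},\qquad r_b=\E|S_ie_b|^2,\qquad\rho=r_V/q,\\
\eps_a=1-m_a^2,\qquad\tau_a=\theta+\lambda m_a^2=1-\lambda\eps_a.
\end{gather*}
Our goal is to show that every $m_a$ equals $1$. Then $S_i=[I_d,0]$ for all $i$, and $SS\T=ZZ\T$.

\begin{proposition}[Consequences of stationarity]\label{prop:upper}
We have
\[
\alpha_{[d]}=\beta_{[p]}\le\tau_{[d]},\qquad\beta_V\le\theta q\rho,\qquad\sum_{a\in[d]}(1-r_a)=q\rho.
\]
Moreover, for each $a\in[d]$,
\[
0\le1-r_a\le\eps_a,\qquad\tau_a-\beta_a\ge\theta(1-r_a),\qquad\alpha_a+\beta_a\ge2m_a.
\]
\end{proposition}

\begin{proposition}[Directions into the extra columns]\label{prop:col}
Let $I\subseteq[d]$ have $k\ge1$ elements, and let $l=k+q$. Then
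\begin{gather}
\alpha_I\ge k(1-\theta\rho)-4\rho,\label{col1}\\
(l-1)\alpha_I+k\beta_{I\cup V}\ge k(l-1)^2/l.\label{col2}
\end{gather}
\end{proposition}

\begin{proposition}[Rotations within a cluster]\label{prop:rot}
Let $I\subseteq[d]$ have $k\ge1$ elements, and let $\bar m=m_I/k$. Then
\[
\alpha_I+\beta_I\ge2k-(k+3)(1-\bar m^2).
\]
If the angles $\arccos m_a$, $a\in I$, lie in a subinterval of $[0,\pi/2]$ of length $w$, then also $k(1-\bar m^2)\le\eps_I\sec^2(w/2)$.
\end{proposition}

These propositions are proved in Sections~\ref{s:upper}--\ref{s:rot}. We first deduce the main results from them.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Assume~\eqref{cond}. Set
\[
\eps_*=2(\kappa-1)\rho,\qquad\xi=\left(\sec^2\frac\pi{4K}-2\lambda\right)_+,\qquad F=\{a:\eps_a>\eps_*\}.
\]
For $a\in F$ we have $\theta\rho<\lambda\eps_a/2$. By~\eqref{col1} and Proposition~\ref{prop:upper},
\begin{equation}\label{far}
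\alpha_F-\tau_F\ge\sum_{a\in F}(\lambda\eps_a-\theta\rho)-4\rho\ge\frac\lambda2\sum_{a\in F}(1-r_a)-4\rho.
\end{equation}
The last inequality is strict if $F\ne\emptyset$.

The remaining indices have $\arccos m_a\in[0,\Phi]$, where $\Phi\in[0,\pi/2]$ satisfies $\sin^2\Phi=\min\{1,\eps_*\}$. Cut this interval into $K$ equal pieces, and partition $[d]\setminus F$ into the corresponding clusters. Since $\kappa\ge3/2$, we have $\theta\ge\lambda/2$. For each nonempty cluster $I$, Propositions~\ref{prop:upper} and~\ref{prop:rot} therefore give
\begin{align}
\alpha_I-\tau_I&=(\alpha_I+\beta_I-2\tau_I)+(\tau_I-\beta_I)\notag\\
&\ge2\lambda\eps_I-(|I|+3)(1-\bar m^2)+\theta\sum_{a\in I}(1-r_a)\notag\\
&\ge-\xi\eps_I-3(1-\bar m^2)+\frac\lambda2\sum_{a\in I}(1-r_a).\label{near}
\end{align}
The numbers $\eps_I$ add up to at most $d\eps_*$. In the $j$th cluster,
\[
1-\bar m^2\le\sin^2\frac{j\Phi}K\le\eps_*\sin^2\frac{j\pi}{2K}.
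\]
Here we used that $\sin(tx)/\sin x$ is nondecreasing in $x\in(0,\pi/2]$ for $0<t\le1$, because $x\cot x$ decreases. Also $\sum_{j=1}^K\sin^2(j\pi/2K)=(K+1)/2$. Adding~\eqref{far} to all the inequalities~\eqref{near}, we get
\[
0\ge\alpha_{[d]}-\tau_{[d]}\ge\rho\left[\frac q{2\kappa}-4-(\kappa-1)\big(3(K+1)+2d\xi\big)\right].
\]
The second inequality is strict if $F\neq\emptyset$, and the bracket is positive by~\eqref{cond}. Hence $\rho=0$ and $F=\emptyset$, so every $\eps_a$ vanishes.

Now let $\kappa=3/2$ and $q\ge3$, and take $I=\{a:m_a\le1/2\}$. For $a\notin I$ we have $m_a-\tau_a=(1-m_a)(2m_a-1)/3\ge0$. Thus
\begin{equation}\label{out}
\alpha_a-\tau_a\ge2(m_a-\tau_a)+(\tau_a-\beta_a)\ge\tau_a-\beta_a\ge0.
\end{equation}
Put $x=\sum_{a\in[d]\setminus I}(\tau_a-\beta_a)\ge0$. Proposition~\ref{prop:upper} gives $\alpha_I\le\tau_I-x$ and $\beta_{I\cup V}\le\tau_I+x$. Suppose that $k=|I|\ge1$. Since $\tau_I\le k/2$ and $l-1\ge k$, inequality~\eqref{col2} yields $l(l+k-1)\ge2(l-1)^2$. This is impossible, because
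\[
2(l-1)^2-l(l+k-1)=l(q-3)+2>0.
\]
So $I$ is empty. Summing~\eqref{out} now shows that $m_a=\tau_a$ for all $a$. As $m_a>1/2$, we conclude that $m_a=1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
The case $\kappa\le3/2$ is immediate. For $3/2<\kappa<2$, choose $K=\lceil\pi/\sqrt{8(2-\kappa)}\rceil$. Then $\sin^2(\pi/4K)\le1-\kappa/2$, so the positive part in~\eqref{cond} vanishes. Any $q\ge12K+28$ satisfies~\eqref{cond}, which gives the first bound.

For $2\le\kappa\le3$, choose $K=\lceil d^{1/3}\rceil$ and use $\tan(\pi/4K)\le1/K$. The right side of~\eqref{cond} is then at most $96+60d^{1/3}+8(\kappa-2)d$. For the lower bound, take $q=\lfloor(\kappa-2)d/2\rfloor+1$. Then $2p/(d+1)\le\kappa$, and~\cite[Theorem 2.9(b)]{L26} provides a non-global SOCP with $\kappa(L)=2p/(d+1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{s:upper}

Multiply $\Lambda S=AS$ by $n^{-1}S\T$ and use~\eqref{normal}. This gives
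\[
\E\widetilde D_i\preceq\theta\,\E S_i\T S_i+\lambda M\T M.
\]
On the diagonal, $\beta_a\le\theta r_a+\lambda m_a^2$ for $a\in[d]$, and $\beta_b\le\theta r_b$ for $b\in V$. We also have $\Tr D_i=\Tr\widetilde D_i$, $r_{[p]}=d$, and $m_a^2\le\E(S_i)_{aa}^2\le r_a\le1$. These facts prove every claim but the last. For that one, put $y_i=S_i\T e_a-e_a$. Since $\E D_iS_i=M$, we have $0\le\E\,y_i\T\widetilde D_iy_i=\alpha_a+\beta_a-2m_a$.\qed

\subsection{Proof of Proposition~\ref{prop:col}}

The following form of the Hessian condition lets each node use its own basis.

\begin{lemma}\label{lem:test}
Assume~\eqref{stable}, and let $\mathcal G$ be a subspace of $\R^{d\times p}$. At each node $i$, choose an orthonormal basis $(\Gamma_{ij})_j$ of $\mathcal G$ and matrices $(Y_{ij})_j$ tangent at $S_i$. Then
\[
\E\sum_j\Big[2\ip{\Gamma_{ij}}{Y_{ij}}-\ip{D_i}{Y_{ij}Y_{ij}\T}\Big]\le\dim\mathcal G.
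\]
\end{lemma}

\begin{proof}
Let $T_i$ be the linear map on $\mathcal G$ with $T_i\Gamma_{ij}=Y_{ij}$. For any $\Gamma\in\mathcal G$ of unit norm,~\eqref{stable} gives
\[
\E\ip{D_i}{(T_i\Gamma)(T_i\Gamma)\T}\ge\|\E T_i\Gamma\|_F^2\ge2\E\ip\Gamma{T_i\Gamma}-1.
\]
Sum over a fixed orthonormal basis. At each node the sums are traces of quadratic forms on $\mathcal G$, so they do not depend on the basis.
\end{proof}

Let $J\subseteq[p]$, and let $\mathcal G$ consist of the matrices supported on $I\times J$. At node $i$, take a singular value decomposition of the $I\times J$ submatrix of $S_i$. It provides orthonormal bases $(x_j)$ of $\R^I$ and $(z_{j'})$ of $\R^J$ with $x_j\T S_iz_{j'}=0$ for $j\ne j'$. For a pair $(x,z)=(x_j,z_{j'})$, put
\[
\Gamma=xz\T,\qquad Y=\Gamma-S_i\Gamma\T S_i,\qquad c=x\T S_iz.
\]
Then $Y$ is tangent at $S_i$, and
\begin{equation}\label{pair}
\ip\Gamma Y=1-c^2,\qquad\ip{D_i}{YY\T}=x\T D_ix+z\T\widetilde D_iz-2c\,x\T D_iS_iz.
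\end{equation}

To prove~\eqref{col2}, take $J=I\cup V$. Use the tangent matrix $tY$ when $j\ne j'$, and $0$ when $j=j'$. Lemma~\ref{lem:test} gives
\[
2tk(l-1)-t^2\big[(l-1)\alpha_I+k\beta_J\big]\le kl.
\]
The choice $t=l/(l-1)$ yields~\eqref{col2}.

To prove~\eqref{col1}, take $J=V$ and use $Y'=Y/\sqrt{1+c^2}$ for every pair. Then $\ip\Gamma{Y'}\ge1-3c^2/2$. When $j=j'$, we use
\[
2|c\,x\T D_iS_iz|\le c^2x\T D_ix+z\T\widetilde D_iz
\]
to get $\ip{D_i}{Y'(Y')\T}\le x\T D_ix+2z\T\widetilde D_iz$. When $j\ne j'$, we use~\eqref{pair} with $c=0$. The sum of $c^2$ over all pairs has average at most $q\rho$. Lemma~\ref{lem:test} now gives
\[
2kq-3q\rho-q\alpha_I-(k+1)\beta_V\le kq.
\]
Since $\beta_V\le\theta q\rho$ and $\theta\le1$, inequality~\eqref{col1} follows.\qed

\subsection{Proof of Proposition~\ref{prop:rot}}\label{s:rot}

\paragraph{Step One: a computation at one node.}
Fix $i$. Let $E,R\in\R^{p\times k}$ have columns $e_a$ and $S_i\T e_a$, respectively, for $a\in I$. Both have orthonormal columns. Define
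\[
U_\pm=\tfrac12(R\pm E),\qquad P_\pm=U_\pm U_\pm\T,\qquad g_\pm=\Tr P_\pm,\qquad h_\pm=\ip{\widetilde D_i}{P_\pm}\ge0.
\]
The matrix $U_+\T U_-=(E\T R-R\T E)/4$ is skew-symmetric. Also $P_++P_-=(RR\T+EE\T)/2\preceq I_p$.

Let $\mathcal G$ be the space of skew-symmetric $k\times k$ matrices, placed in the $I\times I$ block of $\R^{d\times p}$. For $\Gamma\in\mathcal G$ and numbers $y_\pm\ge0$, put
\[
\Omega_\pm=U_\pm\Gamma U_\pm\T,\qquad\Omega=y_+\Omega_+-y_-\Omega_-,\qquad Y=S_i\Omega.
\]
Since $\Omega$ is skew-symmetric, $Y$ is tangent. The skew-symmetric part of $R\Gamma E\T$ is $\Omega_+-\Omega_-$. Therefore
\[
\ip\Gamma Y=\ip{\Omega_+-\Omega_-}\Omega,\qquad\ip{D_i}{YY\T}=\ip{\widetilde D_i}{\Omega\Omega\T}.
\]
Below, $\sum_\Gamma$ runs over an orthonormal basis of $\mathcal G$. For every $k\times k$ matrix $X$ we have $\sum_\Gamma\Gamma X\Gamma\T=\frac12(\Tr(X)I_k-X\T)$. It follows that
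\[
\sum_\Gamma\Omega_\pm\Omega_\pm\T=\tfrac12(g_\pm P_\pm-P_\pm^2),\qquad\sum_\Gamma\Omega_\pm\Omega_\mp\T=\tfrac12P_\pm P_\mp.
\]
Writing $P=y_+P_++y_-P_-\succeq0$, we obtain
\begin{align*}
2\sum_\Gamma\ip\Gamma Y&=\sum_\pm y_\pm g_\pm^2-\ip{P_++P_-}P\ \ge\ \sum_\pm y_\pm g_\pm(g_\pm-1),\\
2\sum_\Gamma\ip{D_i}{YY\T}&=\sum_\pm y_\pm^2g_\pm h_\pm-\ip{\widetilde D_i}{P^2}\ \le\ \sum_\pm y_\pm^2g_\pm h_\pm.
\end{align*}
The numbers $y_\pm$ may depend on the node. Lemma~\ref{lem:test} gives
\begin{equation}\label{rotsum}
\E\sum_\pm\Big[2y_\pm g_\pm(g_\pm-1)-y_\pm^2g_\pm h_\pm\Big]\le k(k-1).
\end{equation}

\paragraph{Step Two: the size of the rotations.}
Put $x=(2k-\alpha_I-\beta_I)/4$. From $\E S_i=\E D_iS_i=M$ we get
\[
\bar g_\pm:=\E g_\pm=\frac{k(1\pm\bar m)}2,\qquad\E h_\pm=\frac{\alpha_I+\beta_I}4\pm\frac{k\bar m}2=\bar g_\pm-x.
\]
We must show that $x\le(k+3)(1-\bar m^2)/4$. If $\bar m=1$, this follows from $\E h_-\ge0$. Otherwise choose
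\[
y_\pm=\frac{k}{\sqrt{g_\pm\bar g_\pm}}\quad\text{if }g_\pm>1,\qquad y_\pm=0\quad\text{if }g_\pm\le1.
\]
This choice removes the product of $g_\pm$ and $h_\pm$, since $y_\pm^2g_\pm h_\pm\le k^2h_\pm/\bar g_\pm$. The function $g\mapsto\sqrt g\,(g-1)_+$ is convex on $[0,\infty)$. By Jensen's inequality, $\E\,y_\pm g_\pm(g_\pm-1)\ge k(\bar g_\pm-1)$. Hence~\eqref{rotsum} implies
\[
2k(k-2)-k^2\left(2-\frac{kx}{\bar g_+\bar g_-}\right)\le k(k-1).
\]
That is, $x\le(k+3)\bar g_+\bar g_-/k^2=(k+3)(1-\bar m^2)/4$.

\paragraph{Step Three: the spread within a cluster.}
Let $\psi$ be the midpoint of the interval. Put $c_\pm=\cos(\psi\mp w/2)$ and $t=\cos(w/2)$. Then $c_++c_-=2t\cos\psi$ and $c_+c_-=\cos^2\psi+t^2-1$. Averaging $(c_+-m_a)(m_a-c_-)\ge0$ over $a\in I$ gives
\[
\frac{\eps_I}k\ge1+c_+c_--(c_++c_-)\bar m=(\cos\psi-t\bar m)^2+t^2(1-\bar m^2).
\]
This proves the second assertion.\qed

\subsection{Proof of Theorem~\ref{thm:counter}}

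\paragraph{Step One: the configuration.}
Put $k=d-1$ and $\ell=p-1=k+q$. Index rows by $0,\dots,k$ and columns by $0,\dots,\ell$. Consider the $d\times p$ matrices that have one nonzero entry in each row, equal to $\pm1$, with different rows occupying different columns. Classes $+$, $-$ and $0$ consist of all such matrices whose column $0$ equals $e_0$, $-e_0$ and $0$, respectively.

Let $S_1,\dots,S_n$ list several complete copies of each class, so that the classes have proportions $\pi_+,\pi_-,\pi_0$. On class $s$, set $D_i=\mathrm{diag}(w_s,w,\dots,w)$. The parameters are
\begin{gather*}
(\pi_+,\pi_-,\pi_0)=(0.66,\ 0.33,\ 0.01),\qquad(w_+,w_-,w_0)=(0.6655,\ 0.331,\ 0.75),\\
w=\frac{q+(k-1)/2-0.005}{\ell},\qquad\theta=w+\frac{0.004}\ell.
\end{gather*}
Since $\pi_+w_+=0.43923$ and $\pi_-w_-=0.10923$, we have
\[
\E D_iS_i=\E S_i=M:=0.33\,e_0e_0\T.
\]
As $q/d\to0$, the triple $(w,\theta,k/\ell)$ tends to $(\frac12,\frac12,1)$. All limits below refer to this regime. We use finitely many inequalities that are strict in the limit, so they all hold for $q\le cd$ if $c$ is small enough.

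We claim that
\begin{equation}\label{spectral}
\E\,S_i\T D_i(D_i-\theta I_d)S_i\preceq(1-\theta)M\T M.
\end{equation}
Both sides are diagonal. In entry $(0,0)$, the left side is $\sum_\pm\pi_\pm w_\pm(w_\pm-\theta)\to0.05423\ldots$, and the right side tends to $0.05445$. Each other diagonal entry on the left, multiplied by $\ell$, equals
\[
kw(w-\theta)+\pi_0w_0(w_0-\theta)\to-0.002+0.001875<0.
\]

\paragraph{Step Two: a strict form of~\eqref{stable}.}
Define
\[
\mathcal V=\{Y+SH:\ Y\text{ tangent},\ H\in\R^{p\times p}\},\qquad\mathcal Q(X)=\E\ip{D_i}{X_iX_i\T}.
\]
We show that
\begin{equation}\label{strict}
\|\E X_i\|_F^2<\mathcal Q(X)\qquad\text{for all }X\in\mathcal V\setminus\{0\}.
\end{equation}

Let $R\in O(d)$ and $R'\in O(p)$ be diagonal with $R_{00}=R'_{00}=1$. The map $S_i\mapsto RS_iR'$ permutes each copy of each class. Let $(R,R')$ act on $X$ by moving $RX_iR'$ to the image node. This action preserves tangency and $\mathcal Q$, and it sends $SH$ to $SR'HR'$. So $\mathcal V$ splits into $\mathcal Q$-orthogonal components, indexed by the characters of this abelian group.

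The entry $(\E X_i)_{ab}$ depends only on the component with character $R_{aa}R'_{bb}$. Distinct entries have distinct characters. It therefore suffices to prove $(\E X_i)_{ab}^2\le\chi_{ab}\mathcal Q(X)$ with $\chi_{ab}<1$, for $X$ in that component. Projecting both terms of $X=Y+SH$ onto the component, we may assume the following:
\begin{itemize}
\item if $a\ge1$, then $H=0$;
\item if $a=b=0$, then $H$ is diagonal;
\item if $a=0$ and $b\ge1$, then only $H_{0b}$ and $H_{b0}$ can be nonzero.
\end{itemize}

Tangency is simple to describe here. Suppose that row $a$ of $S_i$ occupies column $j$. Then $(Y_i)_{aj}=0$. If another row $a'$ occupies column $b$, then $|(Y_i)_{ab}|=|(Y_i)_{a'j}|$. Thus $\ip{D_i}{Y_iY_i\T}\ge\omega_i(Y_i)_{ab}^2$, where
\[
\omega_i=\begin{cases}(D_i)_{aa}&\text{if column $b$ is empty},\\(D_i)_{aa}+(D_i)_{a'a'}&\text{if it is occupied by row }a'\ne a.\end{cases}
\]
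We combine these bounds by Cauchy--Schwarz, which adds the constants $1/\omega_i$ with the proportions of the nodes as weights.

\emph{Case $a,b\ge1$.} Counting the possible occupants of column $b$ gives
\[
\chi_{ab}=\frac1\ell\left[\frac{q-\pi_0}w+\frac{k-1}{2w}+\frac{\pi_0}{w+w_0}\right]=\frac{q+(k-1)/2-\pi_0w_0/(w+w_0)}{q+(k-1)/2-\pi_0/2}.
\]
This is less than $1$ because $w<w_0$.

\emph{Case $a\ge1$, $b=0$.} Here
\[
\chi_{a0}=\frac{\pi_+}{w+w_+}+\frac{\pi_-}{w+w_-}+\frac{\pi_0}w\to0.983\ldots
\]

\emph{Case $a=b=0$.} On the classes $\pm$ we have $(X_i)_{00}=\pm H_{00}$. So we can take
\[
\chi_{00}=\frac{(\pi_+-\pi_-)^2}{\pi_+w_++\pi_-w_-}+\frac{\pi_0}{w_0}<0.22.
\]

\emph{Case $a=0$, $b\ge1$.} In each class, a fraction $k/\ell$ of the nodes has column $b$ occupied by a row $a'\ge1$. The other nodes have total proportion $q/\ell$ and $(D_i)_{00}\ge w_-$. They contribute at most $q/(\ell w_-)$ to $\chi_{0b}$.

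Now consider the nodes with such a row $a'$. On class $0$, the matrices $X_i$ and $Y_i$ agree outside column $0$, so the weight $\omega_i=w+w_0$ applies. On the classes $\pm$, put $t=(S_i)_{00}$, $s=(S_i)_{a'b}$ and $x=t(X_i)_{0b}$. Tangency says $s(Y_i)_{0b}+t(Y_i)_{a'0}=0$. Hence $s(X_i)_{a'0}=g-x$, where $g=H_{0b}+H_{b0}$ is the same at every node. Consequently
\[
\ip{D_i}{X_iX_i\T}\ge w_\pm x^2+w(x-g)^2.
\]
Let $x_\pm$ be the averages of $x$ over these nodes in the two classes. They contribute $(k/\ell)(\pi_+x_+-\pi_-x_-)$ to $(\E X_i)_{0b}$. Apply Jensen's inequality and minimize over $g$, noting that $\pi_+\pi_-/(\pi_++\pi_-)=0.22$. Their contribution to $\mathcal Q(X)$ is then at least
\[
\frac k\ell\Big[\pi_+w_+x_+^2+\pi_-w_-x_-^2+0.22\,w\,(x_+-x_-)^2\Big].
\]
Let $W$ be the matrix of the quadratic form in brackets, and let $v=(\pi_+,-\pi_-)\T$. We can take
\[
\chi_{0b}=\frac k\ell\left[v\T W^{-1}v+\frac{\pi_0}{w+w_0}\right]+\frac q{\ell w_-},\qquad W\to\begin{pmatrix}0.54923&-0.11\\-0.11&0.21923\end{pmatrix}.
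\]
In the limit, $v\T W^{-1}v<0.107392/0.108307<0.9916$. So $\chi_{0b}$ tends to a number below $0.9916+0.008<1$. This proves~\eqref{strict}.

\paragraph{Step Three: the cost matrix.}
Let $D$ be block diagonal with blocks $D_i$, and put
\[
B=DS-ZM,\qquad C=n^{-1}S\T B=\E S_i\T D_iS_i-M\T M.
\]
Then $Z\T B=0$. Since $S$ has rank $p$, inequality~\eqref{strict} with $X=SH$ shows that $C\succ0$. Define
\[
A=n^{-1}ZZ\T+n^{-1}BC^{-1}B\T.
\]
Inequality~\eqref{spectral} says exactly that $n^{-1}B\T B\preceq\theta C$. So $A$ has the form~\eqref{normal}, and $L=I-A$ is a certificate for $Z$ with $\kappa(L)\le1/(1-\theta)$. For small $c$,
\[
1-\theta-\frac{d+1}{2p}=\frac1\ell\left(0.001-\frac{q-1}{2p}\right)>0.
\]
Hence $\kappa(L)<2p/(d+1)$.

We have $AS=ZM+B=DS$, so $S$ is a critical point. Given a tangent $Y$, put $H=n^{-1}C^{-1}B\T Y$ and $X=Y-SH$. Expanding the squares gives
\[
n^{-1}\ip{D-A}{YY\T}=\mathcal Q(Y)-\|\E Y_i\|_F^2-\Tr(H\T CH)=\mathcal Q(X)-\|\E X_i\|_F^2.
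\]
By~\eqref{strict}, this is positive unless $Y=SH$. In that case tangency gives $S_i(H+H\T)S_i\T=0$ for all $i$. Any two columns are both occupied at some node, so $H$ is skew-symmetric.

Thus the Hessian of $f$ is negative definite transversally to the orbit $\{SO:O\in O(p)\}$. Since $f$ is invariant under $O(p)$, the point $S$ is a local maximizer. It is not global, because $SS\T\ne ZZ\T$.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

Let $S$ be an SOCP with multiplier $\Lambda$. Orthogonal changes of variables let us assume $G=Z$ and~\eqref{mean}. Put $\eta=\|\Delta\|/n$ and $h=\sqrt d\,\eta$. Since $\max_i\|\Delta_i\|\ge\|\Delta\|/\sqrt n$, condition~\eqref{noise} implies
\begin{equation}\label{small}
24h^2+4h\eta+\eta\le1,\qquad\eta\le h.
\end{equation}
Let $B_i=\Lambda_{ii}/n\succeq0$ and $F_i=\Delta_i\T S/n$. Then
\[
B_iS_i=M+F_i,\qquad\E\|F_i\|_F^2\le h^2.
\]
Moreover,~\eqref{socp} shows that $D_i=B_i+\eta I_d$ satisfies~\eqref{stable}. At a given node, write $s_a=S_i\T e_a$.

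\paragraph{Step One: each singular value of $M$ is small or large.}
The equation $B_iS_i=M+F_i$ gives
\[
(S_i\T B_iS_i+m_aI_p)(s_a-e_a)=F_i\T e_a-S_i\T F_ie_a.
\]
Hence $m_a^2|s_a-e_a|^2\le2|F_i\T e_a|^2+2|F_ie_a|^2$. Put $\phi(m)=2m^2(1-m)$. Averaging over $i$ and summing over $a$, we obtain
\begin{equation}\label{phi}
\sum_a\phi(m_a)\le4h^2\le1/6.
\end{equation}
Since $\phi>1/6$ on $[0.4,0.89]$, no $m_a$ lies in this interval.

\paragraph{Step Two: none of them is small.}
Suppose that $I=\{a:m_a<0.4\}$ has $k\ge1$ elements. Put $\omega=q+(k-1)/2\ge1$ and $u=\sum_{b\in[d]\setminus I}(1-m_b^2)$. At node $i$, let $\nu_1,\dots,\nu_q$ be an orthonormal basis of $\ker S_i$. Let $\Pi_i$ be the orthogonal projection onto the span of the $k\omega$ orthonormal tangent matrices
\[
e_a\nu_j\T\quad(a\in I,\ j\in[q]),\qquad\tfrac1{\sqrt2}(e_as_{a'}\T-e_{a'}s_a\T)\quad(a<a'\text{ in }I).
\]
The sum of $YY\T$ over these matrices is $\omega\sum_{a\in I}e_ae_a\T$. For $a\in I$ and $b\in[d]\setminus I$, they are all orthogonal to $e_as_b\T$. Therefore
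\[
\E\|\Pi_i(e_ae_b\T)\|_F^2\le\E|e_b-m_bs_b|^2=1-m_b^2.
\]
Apply Lemma~\ref{lem:test} to the matrices supported on $I\times(I\cup V)$, with $Y=2\Pi_i\Gamma$. Writing $\alpha_a=\E(D_i)_{aa}$ as before, we get
\[
4k(\omega-u)-4\omega\alpha_I\le k(k+q)\le2k\omega.
\]
So $\alpha_I/k\ge1/2-u$. On the other hand, $B_i=(M+F_i)S_i\T$ gives $\alpha_a\le m_a^2+h+\eta$.

We have $m^2\le1.2\phi(m)$ on $[0,0.4]$ and $1-m^2\le1.2\phi(m)$ on $[0.89,1]$. Together with~\eqref{phi}, these estimates give
\[
1/2\le4.8h^2+h+\eta.
\]
If $h\le0.175$, the right side is at most $0.497$. If $h>0.175$, then~\eqref{small} bounds it by $4.8h^2+h+(1-24h^2)/1.7$. This expression decreases in $h$ on that range and is below $0.48$ at $h=0.175$. Both cases are contradictory, so $m_a>0.89$ for all $a$.

\paragraph{Step Three: the certificate.}
The remaining argument follows~\cite[Proposition 5.4]{L20}. By~\eqref{phi}, we have $2\sum_a(1-m_a)\le4h^2/0.89^2\le6h^2$. With $Q=[I_d,0]$, it follows that
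\[
\|S-ZQ\|_F\le\sqrt{6n}\,h,\qquad\min_am_a\ge1-3h^2.
\]
The eigenvalues of $\Lambda_{ii}\succeq0$ are the singular values of $\Lambda_{ii}S_i=nM+\Delta_i\T S$. Hence, by~\eqref{noise},
\[
\lambda_1(\Lambda_{ii})\ge n-\frac{3d\|\Delta\|^2}n-\sqrt{\frac{6d}n}\,\|\Delta\|\,\|\Delta_i\|-\|\Delta_i\T Z\|>\|\Delta\|.
\]
So $\Lambda-A=(\Lambda-\Delta)-ZZ\T$ is positive definite on $\ker Z\T$, and it has at least $(n-1)d$ positive eigenvalues. Its kernel contains the columns of $S$, which span at least $d$ dimensions. Therefore $S$ has rank $d$, the matrix $\Lambda-A$ is a certificate, and $SS\T$ is the unique solution of~\eqref{sdp}. Since $S$ was an arbitrary SOCP, the theorem follows.\qed

\end{document}
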